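# Which Symmetries Can an Optimal Gradient Compressor Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing a gradient in $\mathbb R^d$ with normalized variance $\alpha$ takes about $\frac d2\log\frac1\alpha$ bits. Random coverings of the sphere attain this bound. Common sparsifiers and quantizers commute with large groups of transformations, and they exceed it by a multiple of $d$. We determine when symmetry forces such a loss. Operators commuting with a finite group $G\le O(d)$ can be optimal up to $o(d)$ bits at every $\alpha$ if and only if all abelian subgroups of $G$ have order $2^{o(d)}$. The group itself may be superexponentially large. The criterion is the same for worst-case and average-case message length, and for biased and unbiased operators. In the worst-case analysis, we prove a structure theorem for these groups and use it to build an optimal operator, *Rigid Block Compression*. In the average-case analysis, we show that an exponentially large abelian subgroup always costs linearly many extra bits.

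## 1 Introduction

When a model is trained on many machines, exchanging gradients can take longer than computing them. Each gradient is therefore replaced by an approximation with a short description, and the error introduced in this way determines how many additional iterations are needed.

Many standard compression operators are symmetric. Top-$k$ sparsification, random dithering [2] and Sparse Dithering [1] all commute with permutations and sign changes of the coordinates. This is a natural property to want: relabeling the hidden units of a network, for instance, should not change how it is trained. Optimal codebooks, on the other hand, are usually drawn at random and have no symmetry. We ask which symmetries are compatible with optimal compression.

### 1.1 Related Work

Safaryan, Shulgin and Richtárik [17] proved that normalized variance $\alpha$ requires $\frac d2\log\frac1\alpha$ bits, where $\log$ has base 2. Albasyoni, Safaryan, Condat and Richtárik [1] showed that this is tight up to $O(\log d)$. Their Spherical Compression is optimal up to three bits on average, while their guarantee for Sparse Dithering at $\alpha=1/10$ is $1.69d$ bits above the optimum. This contrast prompted our question. Later work treats $\alpha$ close to 1 [21], and rotates the input at random before quantizing it coordinatewise [20].

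Codebooks that are group orbits go back to Slepian [19]. For the group of all coordinate permutations, Berger [4] related them to entropy-coded scalar quantizers, which lose about a quarter of a bit per coordinate at high resolution [11]. Arman et al. [3] cover permutation-invariant sets, with no symmetry imposed on the centers.

The closest result for general finite groups is due to Green [12]. He proved that every orbit of a unit vector has inner products $O(1/\sqrt{\log d})$ with some direction. A single orbit therefore cannot keep $\alpha$ away from 1. We allow any number of orbits. We use Green's description of large primitive groups, which rests on work of Collins [6].

Symmetrizing an arbitrary codebook costs at most $\log|G|$ bits. We know of no earlier bound for general $G$ that improves on this.

### 1.2 Contributions

Let $a(G)$ be the logarithm of the largest order of an abelian subgroup of $G$. We consider both worst-case analysis (WCA) and average-case analysis (ACA).

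- **A complete criterion.** Symmetry costs $o(d)$ extra bits exactly when $a(G)=o(d)$ (Theorem 1). It permits a constant variance with $O(d)$ bits exactly when $a(G)=O(d)$ (Theorem 2).

- **(WCA) An optimal symmetric compressor.** If $a(G)=o(d)$, then a subgroup of index $2^{o(d)}$ does nothing but permute $o(d)$ orthogonal blocks (Theorem 4). For such groups we construct an operator that is optimal up to $o(d)$ bits and needs no shared randomness (Theorem 3).

- **(ACA) A lower bound for every finite group.** For some $\alpha$, every symmetric operator sends $\Omega(\min\{a(G),a(G)^3/d^2\})-O(1)$ extra bits in expectation, even with shared randomness (Theorem 5).

Theorem 4 depends on the classification of finite simple groups, through results stated in Appendix B.1. Theorems 3 and 5 do not.

## 2 Classes of Symmetric Compression Operators

Following [1], we compress unit vectors and assume that the norm is sent separately. Throughout, $\alpha\in(0,1)$, $\omega>0$, and $G$ is a finite subgroup of $O(d)$.

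**Definition 1.** A possibly randomized operator $\mathcal C$ belongs to

- $\mathbb U(\omega)$ if $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega$,
- $\mathbb B(\alpha)$ if $\mathbb E\|\mathcal C(x)-x\|^2\le\alpha$,
- $\mathbb C(\alpha)$ if $\|\mathcal C(x)-x\|^2\le\alpha$ always,

in each case for all unit vectors $x$.

### 2.1 Encoders, decoders and equivariance

An operator consists of a possibly randomized encoder, which produces words of a prefix-free code, and a deterministic decoder. The two may share a random seed that is independent of the input.

**Definition 2.** The operator $\mathcal C$ is *$G$-equivariant* if, for each value of the seed, $\mathcal C(gx)$ has the same distribution as $g\,\mathcal C(x)$ for all $g\in G$ and all $x$.

The seed is fixed in this definition because a shared random rotation makes any operator symmetric on average.

Let $b_G(\alpha)$ be the least worst-case message length of a $G$-equivariant operator in $\mathbb C(\alpha)$ that uses no seed. Let $B_G(\alpha)$ be the infimum, over $G$-equivariant operators in $\mathbb B(\alpha)$ with seeds allowed, of the largest expected message length on a unit vector. Then
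$$\tfrac{d-1}2\log\tfrac1\alpha\le B_G(\alpha)\le b_G(\alpha),$$
where the first inequality follows from Lemmas 10 and 11. We prove upper bounds for $b_G$ and lower bounds for $B_G$, so the results cover all intermediate models.

They also cover $\mathbb U(\omega)$, with $\alpha=\omega/(1+\omega)$. Lower bounds transfer because $\mathcal C\in\mathbb U(\omega)$ implies $\mathcal C/(1+\omega)\in\mathbb B(\alpha)$ [17]. Upper bounds are included in Theorem 3.

### 2.2 Symmetries that come for free

**Definition 3.** A group *rigidly permutes* an orthogonal decomposition $V_1\oplus\dots\oplus V_n$ into nonzero blocks if each element maps blocks onto blocks, and is the identity on every block that it maps to itself.

The basic example is the group of row permutations of a matrix, with the rows as blocks.

**Theorem 1.** *For a sequence of finite groups $G=G_d\le O(d)$ with $d\to\infty$, the following are equivalent.*

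1. *For each fixed $\alpha$, $\;B_G(\alpha)\le\frac d2\log\frac1\alpha+o(d)$.*
2. *Uniformly in $\alpha$, $\;b_G(\alpha)\le\frac d2\log\frac1\alpha+o(d)$.*
3. *$a(G)=o(d)$.*
4. *A subgroup of index $2^{o(d)}$ rigidly permutes a decomposition of $\mathbb R^d$ into $o(d)$ blocks.*

### 2.3 Dimension-tolerant symmetric compression

A family of operators is *dimension-tolerant* [1] if its normalized variance stays away from 1 as $d$ grows. Without symmetry this takes $\Theta(d)$ bits.

**Theorem 2.** *For all $d$, $G$ and $\alpha$,*
$$(1-\alpha)\,a(G)\le B_G(\alpha)\le b_G(\alpha)\le\tfrac d2\log\tfrac1\alpha+3a(G)+O(d),$$
*with an absolute implied constant. Hence dimension-tolerant $G$-equivariant compression with $O(d)$ bits exists if and only if $a(G)=O(d)$.*

## 3 Worst-Case Analysis

We first construct an operator from a rigidly permuted decomposition. We then show that suitable decompositions exist.

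### 3.1 New Compressor: Rigid Block Compression

Let $H\le G$ rigidly permute blocks $V_1,\dots,V_n$ of dimensions $k_1,\dots,k_n$. We apply gain–shape product quantization [16] to these blocks.

**Construction and variance bound.** Put $\alpha'=\alpha d/(d+n)$. By Rogers' theorem [15], the unit ball of $V_i$ can be covered by $O(k_i^{5/2}(\alpha')^{-k_i/2})$ balls of radius $\sqrt{\alpha'}$. (For bounded $k_i$ this is the usual volume bound.) Choose such a set of centers $W_i$ for one block in each $H$-orbit, and carry it to the other blocks by $H$. Rigidity makes this well defined. The set
$$W=\Big\{\sum_i\sqrt{t_i/d}\;w_i\;:\;w_i\in W_i,\ t_i\in\mathbb Z_{\ge0},\ \sum_it_i\le d+n\Big\}$$
is $H$-invariant.

For a unit vector $x=\sum_i x_i$, take $t_i=\lceil d\|x_i\|^2\rceil$ and choose the nearest scaled center in each block. This gives $\mathcal C_0(x)\in W$ with squared error at most $\alpha'\sum_i t_i/d\le\alpha$. The encoder privately draws a uniform $g\in G$ and sets
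$$\mathcal C(x)=g\,\mathcal C_0(g^{-1}x).$$
This operator is $G$-equivariant and lies in $\mathbb C(\alpha)$.

**Encoding scheme.** The output belongs to $GW$, which has at most $[G:H]\,|W|$ elements, and we send its index. By concavity of the logarithm,
$$\log|W|\le\frac d2\log\frac1{\alpha'}+\log\binom{d+2n}{n}+\sum_iO(\log 2k_i)\le\frac d2\log\frac1\alpha+O\Big(n\log\frac{2d}n\Big).$$

**Unbiased version.** We use the convex hull method of [10]. If $\|x\|=1$ and $\|x-w\|^2\le\alpha$, then $\langle x,w/\|w\|\rangle\ge\sqrt{1-\alpha}$. Rescale all nonzero points of $GW$ to have norm $(1-\alpha)^{-1/2}$. Their convex hull has support function at least 1, so it contains the unit ball. Write $x$ as a convex combination of these points and sample one according to its weight. The result is unbiased, with variance $\alpha/(1-\alpha)$. Randomizing over $g$ as above makes it equivariant.

We have proved the following.

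**Theorem 3.** *If $H\le G$ rigidly permutes $n$ blocks, then*
$$b_G(\alpha)\le\frac d2\log\frac1\alpha+\log[G:H]+O\Big(n\log\frac{2d}n\Big).$$
*The same number of bits suffices for a $G$-equivariant operator in $\mathbb U(\frac{\alpha}{1-\alpha})$.*

### 3.2 Existence of rigid blocks

**Theorem 4.** *Every finite $G\le O(d)$ has a subgroup $H$ that rigidly permutes a decomposition of $\mathbb R^d$ and satisfies*
$$\log[G:H]\le3a(G)+O(d).$$
*If $a(G)=o(d)$, then $H$ and the decomposition can be chosen so that both $\log[G:H]$ and the number of blocks are $o(d)$.*

The proof has two stages. We first find a subgroup of small index that embeds abstractly in a symmetric group $S_n$, with $n=o(d)$ in the second case. We then show that any $d$-dimensional representation of a subgroup of $S_n$ becomes a rigid permutation of at most $2n+1$ blocks on a further subgroup of small index.

## 4 Average-Case Analysis

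### 4.1 Lower bound on average communication

**Theorem 5.** *Let $a=a(G)$. Then $B_G(\alpha)\ge(1-\alpha)a$ for every $\alpha$. Moreover, there is $\alpha\in[\frac12,1)$ such that*
$$B_G(\alpha)\ge\frac d2\log\frac1\alpha+10^{-8}\min\Big\{a,\frac{a^3}{d^2}\Big\}-2.$$

An equivariant operator must pay for the whole orbit of its output. If a large abelian subgroup is concentrated on few coordinates, this payment buys no information about the other coordinates. If it is spread over many coordinates, short messages can only describe vectors that are sparse there, and sparse codewords are inefficient.

**Remark.** We have not optimized the constant, and we do not know the best exponent in place of 3. The theorem gives a loss at some $\alpha$, which is what Theorem 1 requires. It makes no such claim for every $\alpha$.

## 5 Examples

The table applies Theorems 1 and 2 to several groups.

| Group | Logarithm of the order | $a(G)$ | Optimal up to $o(d)$ bits at every $\alpha$? |
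|---|---|---|---|
| Cyclic shifts | $\log d$ | $\log d$ | yes |
| Sign changes from a linear code of fixed rate $r>0$ | $rd$ | $rd$ | no |
| Coordinate permutations | $\Theta(d\log d)$ | $\Theta(d)$ | no, but $O(d)$ bits suffice |
| Row and column permutations of $n\times k$ matrices, $k\le n$ | $\Theta(n\log n)$ | $\Theta(n)$ | if and only if $k\to\infty$ |
| Independent rotations of $d/2$ planes by multiples of $2\pi/q$, $q\to\infty$ | $\frac d2\log q$ | $\frac d2\log q$ | no, and $O(d)$ bits do not suffice |

The order of $G$ does not decide the question. In the second row it can be $2^{d/100}$, and symmetry is costly. In the fourth row, with $k\to\infty$ and $k=o(\log n)$, it is superexponential in $d$, and symmetry is free.

For particular groups the loss can be much larger than Theorem 5 guarantees. Let $G$ consist of all signed permutations, the symmetries of Sparse Dithering. At $\alpha=3/4$, the input with equal coordinates requires a codeword with $s\ge d/4$ nonzero entries. Its orbit has at least $\binom ds2^s$ points, which is at least $2^d$ for large $d$. Thus $b_G(3/4)\ge d$, against about $0.21d$ without symmetry.

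## References

[1] A. Albasyoni, M. Safaryan, L. Condat, P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[3] A. Arman, A. Bondarenko, A. Prymak, D. Radchenko. On Grünbaum's problem for symmetric configurations. arXiv:2607.22032, 2026.

[4] T. Berger. Optimum quantizers and permutation codes. *IEEE Trans. Inform. Theory* 18, 1972.

[5] P. J. Cameron, R. Solomon, A. Turull. Chains of subgroups in symmetric groups. *J. Algebra* 127, 1989.

[6] M. J. Collins. Bounds for finite primitive complex linear groups. *J. Algebra* 319, 2008.

[7] C. W. Curtis, I. Reiner. *Representation Theory of Finite Groups and Associative Algebras*. Interscience, 1962.

[8] A. Dytso, M. Cardone. Uniform distribution on $(n-1)$-sphere: Rate-distortion under squared error distortion. arXiv:2401.04248, 2024.

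[9] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 1980.

[10] V. Gandikota, D. Kane, R. K. Maity, A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. *AISTATS*, 2021.

[11] H. Gish, J. N. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Inform. Theory* 14, 1968.

[12] B. Green. On the width of transitive sets: Bounds on matrix coefficients of finite groups. *Duke Math. J.* 169, 2020.

[13] A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.

[14] R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra* 45, 1977.

[15] C. A. Rogers. Covering a sphere with spheres. *Mathematika* 10, 1963.

[16] M. J. Sabin, R. M. Gray. Product code vector quantizers for waveform and voice coding. *IEEE Trans. Acoust. Speech Signal Process.* 32, 1984.

[17] M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. arXiv:2002.08958, 2020.

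[18] L. L. Scott. Representations in characteristic $p$. *Proc. Sympos. Pure Math.* 37, 1980.

[19] D. Slepian. Group codes for the Gaussian channel. *Bell Syst. Tech. J.* 47, 1968.

[20] S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

[21] H. Zhu, A. Ghosh, A. Mazumdar. Optimal compression of unit norm vectors in the high distortion regime. arXiv:2307.07941, 2023.

# Appendix

## A Proofs for Section 2

Theorem 2 follows from Theorem 3 with $n\le d$ and the first statements of Theorems 4 and 5.

In Theorem 1, the implication (3)⇒(4) is Theorem 4, (4)⇒(2) is Theorem 3, and (2)⇒(1) is immediate.

Suppose (1) holds. The function $B_G$ is nonincreasing, and $\log\frac1\alpha$ is continuous on $[\frac12,1]$. Applying (1) on arbitrarily fine finite grids shows that it holds uniformly on $[\frac12,1)$. Theorem 5 then gives (3). ∎

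## B Proofs for Section 3

### B.1 Tools

Passing to a subgroup *at cost* $t$ means that its index is at most $2^t$. Costs add, and constants in $O(\cdot)$ are absolute. We write $\mathrm{St}_m$ for the standard $(m-1)$-dimensional representation of the alternating group $\mathrm{Alt}(m)$. Its restriction to $\mathrm{Alt}(m-1)$ is the natural permutation representation.

A complex linear group is *primitive* if it permutes no direct sum decomposition with two or more nonzero parts. It is *monomial* if it permutes a decomposition into lines. We use the following published results.

- **(F1)** A finite subgroup of $GL_k(\mathbf C)$ has an abelian normal subgroup of index $2^{O(k^3)}$ (Jordan and Schur; see [7, §36]).
- **(F2)** Let $k$ be sufficiently large. If a finite primitive subgroup of $GL_k(\mathbf C)$ has order at least $e^{k/\ln k}$ modulo scalars, then it has a normal subgroup $\mathrm{Alt}(m)$ with $m=\Omega(k/\log^4k)$ [12, Proposition 4.2].
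- **(F3)** A primitive permutation group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $50m^{\sqrt m}$ [13].
- **(F4)** For $m\ge15$, the only nontrivial irreducible complex representation of $\mathrm{Alt}(m)$ of dimension below $m^2/5$ is $\mathrm{St}_m$. This follows by restriction from [14], where the next degree of $S_m$ after $m-1$ is shown to be $m(m-3)/2$.
- **(F5)** Let $\ell(G)$ be the greatest length of a chain of subgroups. Then $\ell(G)=\ell(N)+\ell(G/N)$ for normal $N$, and $\ell(S_m)\le3m/2$ [5].
- **(F6)** A subgroup of a finite product of nonabelian finite simple groups that projects onto each factor is a product of full diagonal subgroups on disjoint sets of factors [18].

**Lemma 1.** *Let $G$ permute finitely many sets $F_i$, acting on their disjoint union. Suppose the stabilizer of $i$ has an orbit of size at most $q_i$ on $F_i$. Then these orbits $\Omega_i$ can be chosen so that $g\Omega_i=\Omega_{gi}$. The stabilizer of a point $(f_i)\in\prod_i\Omega_i$ has index at most $\prod_iq_i$, and its elements satisfy $gf_i=f_{gi}$.*

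*Proof.* Choose a smallest orbit for one index in each $G$-orbit and translate it by $G$. Then $G$ acts on $\prod_i\Omega_i$, and the orbit–stabilizer theorem applies. ∎

### B.2 Representations of permutation groups

**Lemma 2.** *Let $G\le S_n$ and $M\ge256$. At cost $O(n\log M)$ we can pass to a subgroup $N\rtimes Q$, where*
$$N=\prod_{j\in J}\mathrm{Alt}(m_j),\qquad m_j\ge M,\qquad \sum_jm_j\le n,$$
*and $Q\le\mathrm{Sym}(J)$ preserves the numbers $m_j$ and acts on $N$ by permuting coordinates.*

*Proof.* Choose $H\le G$ and a faithful $H$-set $\Delta$ minimizing
$$\log[G:H]+2|\Delta|\log M.$$
Then $\log[G:H]\le2n\log M$, $|\Delta|\le n$, and $H$ fixes no point of $\Delta$. Partition each orbit into a system of minimal blocks of size at least 2. The stabilizer of each block acts primitively on it.

Suppose that on an orbit $\mathcal O$ with blocks of size $m$, this primitive group has order less than $M^m$. Apply Lemma 1 to the orderings of these blocks. We obtain a subgroup of index less than $M^{|\mathcal O|}$ that acts on $\mathcal O$ as $m$ copies of its action on the blocks. Keeping just one copy removes at least $|\mathcal O|/2$ points, contradicting minimality. Thus each primitive group has order at least $M^m$. Hence $m\ge M$, and the group contains $\mathrm{Alt}(m)$ by (F3).

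Let $R$ be the kernel of the action on the set of all blocks. By normality, its action on a block is either trivial or contains the alternating group. In the first case $R$ is trivial on the entire orbit. Replacing that orbit by its set of blocks would then give a smaller faithful $H$-set. So $N=[R,R]$ projects onto the alternating group of every block.

By (F6), the blocks fall into bundles, with one factor of $N$ acting diagonally on each bundle. Since $\mathrm{Aut}(\mathrm{Alt}(m))=S_m$, a bundle of $k$ blocks of size $m$ is a $k\times m$ grid. Its rows are the blocks, and its columns are the classes of points with equal stabilizers in $N$. The group $H$ permutes bundles, rows and columns. Replacing the points of all bundles with $k\ge2$ by their rows and columns preserves faithfulness, and $k+m<km$. So there are no such bundles, and $N$ is the full product of the alternating groups.

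Finally, the orderings of each block form two orbits under $N$. Apply Lemma 1 to these pairs, at cost $n/M$. The resulting subgroup contains $N$. Fix an ordering from the selected orbit for each block. Every element of the subgroup is then an element of $N$ times an order-preserving permutation of the blocks. These permutations form $Q$. ∎

For $n\le d$, put $\varphi(n)=d^{3/4}n^{1/4}$. Note that $n\le\varphi(n)$ and $\varphi(n/256)=\varphi(n)/4$.

**Lemma 3.** *Let $G\le S_n$ act orthogonally on a real space $V$, where $n\le d$ and $\dim V\le d$. At cost $O(\varphi(n))$ we can pass to a subgroup $N\rtimes Q$ such that:*

- *$N=\prod_{j\in J}\mathrm{Alt}(m_j)$, with $m_j\ge256$ and $\sum_jm_j\le n$;*
- *$Q$ embeds in $S_{\lfloor n/256\rfloor}$ and acts on $N$ by permuting coordinates;*
- *as a representation of $N$,*
$$V=V^N\oplus\bigoplus_{j\in J}\mathrm{St}_{m_j}\otimes U_j,\qquad\dim U_j\le m_j^{1/3},\tag{1}$$
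*where $V^N$ is the fixed space and $N$ acts on the $j$-th summand through its $j$-th factor, trivially on $U_j$.*

*Proof.* Apply Lemma 2 with $M=256d/n$, at cost $O(\varphi(n))$. We delete factors of $N$ in two rounds. The deleted sets are $Q$-invariant, and deleting factor $j$ costs at most $m_j\log m_j$.

The irreducible constituents of $V\otimes\mathbf C$ under $N$ are tensor products of irreducible representations of the factors. First delete $j$ if it acts nontrivially on a constituent of dimension $D\ge m_j^2/5$.

The factors acting nontrivially on a given constituent satisfy $\prod(m_j-1)\le D$, so $\sum\log m_j\le2\log D$. Those deleted because of it have $M\le m_j\le\sqrt{5D}$. If there are any, they cost at most
$$2\sqrt{5D}\log D=O(D^{3/4})=O(D/\sqrt M).$$
This round therefore costs $O(d/\sqrt M)$.

Two surviving factors cannot both act nontrivially on one constituent, since the smaller would satisfy $D\ge(m_j-1)^2\ge m_j^2/5$. By (F4), a surviving factor acts on a constituent trivially or through $\mathrm{St}_{m_j}$. This representation is real and absolutely irreducible, which gives the decomposition in (1).

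Now delete $j$ if $\dim U_j>m_j^{1/3}$. This costs $O(M^{-1/4})$ times the dimension of the $j$-th summand. The two rounds together cost $O(dM^{-1/4})=O(\varphi(n))$. ∎

**Lemma 4.** *Let $G\le S_n$ act on a set $X$, where $n\le d$ and $|X|\le d$. At cost $O(\varphi(n))$ we can pass to a subgroup whose point stabilizers on $X$ have no abelian composition factors.*

*Proof.* We induct on $n$, the case $n\le1$ being trivial. Apply Lemma 3 with $V=\mathbb R^X$.

The permutation character of an $N$-orbit has the form $1+\sum_jc_j\chi_j$, where $\chi_j$ is the character of $\mathrm{St}_{m_j}$. Evaluate it at an element that has no fixed point in any factor. There every $\chi_j$ equals $-1$, so $\sum_jc_j\le1$. Thus the orbit is a single point, or has $m_j$ points and is moved only by factor $j$. In both cases the stabilizer $N_x$ is a product of nonabelian simple alternating groups.

Apply the induction hypothesis to $Q$ acting on the set of $N$-orbits, obtaining $Q_0$. The stabilizer of $x$ in $N\rtimes Q_0$ has normal subgroup $N_x$, and the quotient is the stabilizer of $Nx$ in $Q_0$. It therefore has no abelian composition factors. The costs form a geometric series with ratio $1/4$. ∎

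**Lemma 5.** *In the setting of Lemma 3, at cost $O(\varphi(n))$ we can pass to a subgroup that rigidly permutes a decomposition of $V$ into at most $2n+1$ blocks.*

*Proof.* We again induct on $n$ and start with Lemma 3. By Schur's lemma, $q\in Q$ maps the $j$-th summand of (1) to the $qj$-th by $\mathrm{id}\otimes q_j$, where $q_j:U_j\to U_{qj}$ is an isometry.

Apply Lemma 4 to $Q$ acting on $J$. The image in $O(U_j)$ of the stabilizer of $j$ now has no nontrivial abelian normal subgroup. By (F1) and (1), its order is $2^{O(m_j)}$. Apply Lemma 1 to the ordered orthonormal bases of the spaces $U_j$, at cost $O(n)$. Afterwards the stabilizer of $j$ in $Q$ acts trivially on $U_j$.

Next apply the induction hypothesis to $Q$ acting on $V^N$. This splits $V^N$ into at most $2n/256+1$ rigidly permuted blocks.

Finally, replace each $\mathrm{Alt}(m_j)$ by $\mathrm{Alt}(m_j-1)$, at cost $\sum_j\log m_j\le n$. The smaller group naturally permutes an orthonormal basis $(s_i)$ of $\mathrm{St}_{m_j}$. Use the same basis for equal values of $m_j$. The nonzero spaces $s_i\otimes U_j$ are then rigidly permuted, and there are at most $n$ of them. The total number of blocks is at most $2n+1$, and the costs again form a geometric series. ∎

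### B.3 From linear groups to permutation groups

Any decomposition permuted by a finite complex linear group has a permuted refinement in which the stabilizer of each part acts primitively on it. Indeed, one can take a refinement with the largest number of parts.

**Lemma 6.** *Let $G\le GL_d(\mathbf C)$ be finite and let $K\ge1$. At cost $O(d/\log(K+1))$ we can pass to a subgroup that permutes a decomposition into parts of dimension at most $K$.*

*Proof.* We claim that a finite primitive $H\le GL_k(\mathbf C)$ has a monomial subgroup at cost $O(k/\log(k+1))$. For bounded $k$, use (F1). For large $k$, the scalars in $H$ suffice unless (F2) provides a normal subgroup $\mathrm{Alt}(m)$.

In that case Clifford's theorem and (F4) give $\mathbf C^k=\mathrm{St}_m\otimes U$ with $\dim U=O(\log^4k)$. The product of $\mathrm{Alt}(m)$ and its centralizer has index at most 2 in $H$. The centralizer acts only on $U$, so by (F1) it has an abelian subgroup $Z$ at cost $O(\log^{12}k)$. The group $\mathrm{Alt}(m-1)\times Z$ is monomial, which proves the claim.

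Now take a decomposition of $\mathbf C^d$ with primitive parts. Apply Lemma 1 to the decompositions into lines of those parts whose dimension exceeds $K$. ∎

**Lemma 7.** *Let $G$ be a finite monomial group of degree $n$ with diagonal subgroup $A$. At cost $3\log|A|+O(n)$ we can pass to a subgroup that meets $A$ trivially, and hence embeds in $S_n$.*

*Proof.* Order the lines greedily. Let $A_i$ be the subgroup of $A$ acting trivially on $L_1,\dots,L_i$. Choose $L_{i+1}$ among the remaining lines so that the image of $A_i$ on it has the largest order, and call this order $e_{i+1}$. Then $e_1\ge\dots\ge e_n$ and $\prod_ie_i=|A|$.

Color $L_i$ by $e_i$. The number of sequences of $n$ positive integers with product $|A|$ is at most
$$|A|^2\Big(\sum_{e\ge1}e^{-2}\Big)^n\le2^n|A|^2.$$
Pass to the stabilizer of the coloring. Then apply Lemma 4, with $d=n$, to its action on the lines. At total cost $2\log|A|+O(n)$ we obtain $G_1\supseteq A$ such that all line stabilizers in $F=G_1/A$ are perfect.

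We construct a complement to $A$ in $G_1$, taking the colors in decreasing order. Suppose $H\le G_1$ maps onto $F$ and $H\cap A=A_i$. Let $I$ be the next color class, which starts with $L_{i+1}$ and has color $e$.

By the greedy choice, $A_i$ acts on each line of $I$ through the group $\mu_e$ of $e$-th roots of unity. It acts on their sum through all of $\mu_e^I$, because $[A_i:A_{i+|I|}]=e^{|I|}$. The stabilizer in $H$ of a line of $I$ is perfect modulo $A_i$, so it too acts on that line through $\mu_e$.

Lemma 1, applied to nonzero vectors of these lines, gives an $H$-invariant product of $\mu_e$-orbits. The group $A_i$ is transitive on this product. A point stabilizer therefore still maps onto $F$, and it meets $A$ in $A_{i+|I|}$. After the last color we have a complement, whose index in $G_1$ is $|A|$. ∎

**Lemma 8.** *Let $P\le GL_d(\mathbf C)$ be a finite $p$-group. For every integer $j\ge0$,*
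$$\log_p|P|\le3\,j!\,a(P)+d/p^j.$$

*Proof.* Finite $p$-groups are monomial. Choose nested $P$-invariant partitions of the lines such that the $j$-th partition divides each orbit $\mathcal O$ into parts of size $\min\{p^j,|\mathcal O|\}$. Let $P_j$ be the kernel of the action on its parts, and put $x_j=\log_p|P_j|$.

The groups $P_0$ and $P_j/P_{j-1}$ are abelian. Since $P$ moves at most $d/p^j$ parts of the $j$-th partition, $\log_p[P:P_j]\le d/p^j$.

Choose at most $x_{j-1}$ lines such that only the identity of $P_{j-1}$ acts trivially on all of them. Let $Z\le P_j$ be the subgroup mapping each chosen line to itself. Its index is at most $p^{jx_{j-1}}$. Its commutators lie in $P_{j-1}$ and act trivially on the chosen lines, so $Z$ is abelian. Therefore
$$x_j\le a(P)+jx_{j-1},\qquad x_0\le a(P).$$
It follows that $x_j\le j!\,a(P)\sum_{i\le j}1/i!\le3\,j!\,a(P)$. ∎

**Lemma 9.** *Fix $K$. Suppose the finite groups $G\le GL_d(\mathbf C)$ permute decompositions into parts of dimension at most $K$, and $a(G)=o(d)$. Then $\ell(G)=o(d)$.*

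*Proof.* Fix a large $M$. Let $v(H)$ count, with multiplicity, the prime factors of $|H|$ that are at most $M$. Lemma 8, applied to Sylow subgroups, gives $v(G)=o(d)$.

Define
$$\lambda(H)=\sum_S\max\{\ell(S)-4v(S),0\},\qquad \eta=\sup_{m>M}\frac{\log(50m^{\sqrt m})}{m-1},$$
where the sum runs over the composition factors of $H$. We claim that a permutation group $P$ of degree $m$ with $r$ orbits satisfies $\lambda(P)\le\eta(m-r)$. We induct on $m$.

If $P$ is intransitive, add the bounds for its image on one orbit and for the kernel of that action, which acts faithfully on the remaining points. If $P$ is transitive with $t$ nontrivial blocks, the action on the blocks contributes at most $\eta(t-1)$. The kernel is intransitive and contributes at most $\eta(m-t)$.

Now let $P$ be primitive. If $m\le M$, then $\lambda(P)=0$. The same holds if $m>M$ and $P\supseteq\mathrm{Alt}(m)$, by (F5), because $2^{\lfloor m/2\rfloor}$ divides $|\mathrm{Alt}(m)|$. Otherwise $\lambda(P)\le\log|P|\le\eta(m-1)$ by (F3). This proves the claim.

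Refine the decomposition for $G$ so that its parts are primitive. Let $N$ be the kernel of the action on the parts, and let $A\le N$ be the abelian subgroup acting by a scalar on each part. Abelian normal subgroups of primitive groups are scalar. By (F1), all prime factors of $|N/A|$ are therefore at most $M$, once $M$ is large in terms of $K$. Consequently
$$\ell(G)=\ell(A)+\ell(N/A)+\ell(G/N)\le a(G)+4v(G)+\eta d.$$
Let $d\to\infty$ and then $M\to\infty$, so that $\eta\to0$. ∎

### B.4 Existence of rigid blocks: Proof of Theorem 4

For the first statement, complexify, and apply Lemma 6 with $K=1$ followed by Lemma 7. At cost $3a(G)+O(d)$ we obtain a subgroup that embeds in $S_d$. Apply Lemma 5, with $n=d$, to its original action on $\mathbb R^d$.

Now let $a(G)=o(d)$, and fix $K$. At cost $O(d/\log(K+1))$, Lemma 6 gives a subgroup $G_1$ permuting parts of dimension at most $K$. By Lemma 9, $\ell(G_1)=o(d)$.

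Select parts one at a time, so that each strictly reduces the pointwise stabilizer of the selected parts, until this stabilizer is trivial. At most $\ell(G_1)$ parts are selected. Their setwise stabilizer has index $2^{o(d)}$, since there are at most $d$ parts in all. It acts faithfully on the sum of the selected parts, which has dimension $n\le K\ell(G_1)=o(d)$.

Apply Lemma 6, with parts of dimension 1, and Lemma 7 to this $n$-dimensional representation. At cost $3a(G)+O(n)=o(d)$ we obtain a subgroup that embeds in $S_n$. Lemma 5, applied to its action on $\mathbb R^d$, gives at most $2n+1=o(d)$ rigidly permuted blocks at cost $O(\varphi(n))=o(d)$.

For each fixed $K$ the total cost is $O(d/\log(K+1))+o(d)$. Letting $K$ tend to infinity sufficiently slowly completes the proof. ∎

## C Proofs for Section 4

In this appendix, information is measured in nats. Let $\mathcal C\in\mathbb B(\alpha)$ be $G$-equivariant, and let $B$ be $\ln2$ times its largest expected message length. For a random vector $X$ of constant norm $\rho>0$, independent of the seed, put $Y=\rho\,\mathcal C(X/\rho)$. Then $\mathbb E\|X-Y\|^2\le\alpha\rho^2$.

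### C.1 Two information inequalities

**Lemma 10.** *We have $B\ge I(X;Y)$. If $H\le G$ and $X',Y'$ are the projections of $X,Y$ onto a subspace fixed pointwise by $H$, then*
$$B\ge I(X';Y')+\mathbb E\ln|HY|.$$

*Proof.* Let $s$ be the seed, and write $\mathrm{Ent}$ for entropy. For any input distribution, the source coding bound gives
$$B\ge\mathrm{Ent}(Y\mid s)\ge I(X;Y\mid s)\ge I(X;Y).$$

Now use the input $hX$, with $h$ uniform in $H$. Given $s$, the output is distributed as $hY$, which is uniform on its orbit. This orbit determines $Y'$. Hence
$$B\ge\mathrm{Ent}(hY\mid s)\ge\mathrm{Ent}(Y'\mid s)+\mathbb E\ln|HY|,$$
and $\mathrm{Ent}(Y'\mid s)\ge I(X';Y')$ as before. ∎

The rate–distortion function of the sphere is studied in [8]. We need only the following bound. Put $\kappa(\alpha)=\frac12(1+\ln\frac1\alpha)$.

**Lemma 11.** *Let $X$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, let $Y$ be any random vector, and put $D=\mathbb E\|X-Y\|^2/n$. Then $I(X;Y)\ge\frac{n-1}2\ln\frac1D$. Consequently, for $\alpha\in[\frac12,1)$,*
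$$I(X;Y)+\frac{\mathbb E\|X-Y\|^2}{2\alpha}\ge n\kappa(\alpha)-1.\tag{2}$$

*Proof.* For $\|z\|<1$, the function
$$q_z(x)=\Big(\frac{\sqrt{1-\|z\|^2}}{1-\langle z,x\rangle}\Big)^{n-1}$$
is the Jacobian of a Möbius transformation of the unit sphere. It is therefore a probability density with respect to the uniform measure. For a law with mean $z$, the relative entropy to the uniform measure is at least $\mathbb E\ln q_z$. By Jensen's inequality this is at least $-\frac{n-1}2\ln(1-\|z\|^2)$.

Apply this to the law of $X/\sqrt n$ given $Y$. Its mean satisfies $\mathbb E(1-\|z\|^2)\le D$, so Jensen's inequality gives the first claim. Inequality (2) follows from $\ln\frac1D+\frac D\alpha\ge2\kappa(\alpha)$ and $\kappa(\alpha)<1$. ∎

Inequality (2) also holds trivially for $n=0$.

### C.2 Lower bound on average communication: Proof of Theorem 5

Let $A\le G$ be abelian of largest order, and put $\Lambda=\ln|A|$. Decompose $\mathbb R^d=\bigoplus_iV_i$ orthogonally into irreducible $A$-invariant lines and planes. An element of $A$ that fixes a nonzero vector of $V_i$ is trivial on $V_i$.

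For a set $T$ of indices, let $V_T=\bigoplus_{i\in T}V_i$. Let $A_T$ be the subgroup acting trivially on $V_T^\perp$, and put $f(T)=\ln|A_T|$. For a vector $y$, let $S=\{i\in T:y_i\ne0\}$. The stabilizer of $y$ in $A_T$ is $A_{T\setminus S}$, so
$$\ln|A_Ty|=f(T)-f(T\setminus S).\tag{3}$$

**A vector with no cheap approximation.** Enumerate $T$ as $1,\dots,t$, and put
$$u_i=f(\{i,\dots,t\})-f(\{i+1,\dots,t\}).$$
Choose $x_T\in V_T$ whose component in $V_i$ has squared norm $u_i$. Then $\|x_T\|^2=f(T)$.

Intersect the chain of groups $A_{\{i,\dots,t\}}$ with $A_{T\setminus S}$. The $i$-th index in the resulting chain is at most $e^{u_i}$, and it equals 1 for $i\in S$. Thus $f(T\setminus S)\le\sum_{i\in T\setminus S}u_i$. Writing $y_T$ for the projection of $y$ onto $V_T$, we conclude from (3) that
$$\ln|A_Ty|+\|x_T-y_T\|^2\ge f(T)\quad\text{for all }y.\tag{4}$$

If $\Lambda>0$, take $T$ to be the set of all indices and $X=x_T$. Lemma 10 and (4) give $B\ge(1-\alpha)\Lambda$. This is the first statement of the theorem.

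**Two cases.** We use the parametric problem familiar from principal partitions of polymatroids [9]:
$$\Phi(\theta)=\max_T\,\big(f(T)-\theta|T|\big).$$
Let $T_\theta$ be a maximizer. The function $\Phi$ is continuous and piecewise linear, with $\Phi(0)=\Lambda$ and $\Phi'(\theta)=-|T_\theta|$ away from its breakpoints.

**Case 1: $\Phi(2)\ge\Lambda/2$.** Let $T=T_2$, $\alpha=\frac12$ and $n=\dim V_T^\perp\ge d-2|T|$. Take $X=x_T+X'$, with $X'$ uniform on the sphere of radius $\sqrt n$ in $V_T^\perp$. Lemma 10 with $H=A_T$, together with (2) and (4), yields
$$B+\frac{f(T)+n}2\ge B+\mathbb E\|X-Y\|^2\ge f(T)+n\kappa(\tfrac12)-1.$$
Therefore
$$B-\frac d2\ln2\ge\frac{f(T)}2-|T|\ln2-1\ge\frac{\Phi(2)}2-1\ge\frac\Lambda4-1.$$

**Case 2: $\Phi(2)<\Lambda/2$.** Now $\int_0^2|T_\theta|\,d\theta>\Lambda/2$. Since $\int_0^2\theta^{-2/3}d\theta<4$, some $\theta\in(0,2)$ satisfies $|T_\theta|\ge\frac\Lambda8\theta^{-2/3}$. Set
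$$T=T_\theta,\qquad k=\dim V_T,\qquad\beta=\frac{\theta k}{48d}\le\frac1{24},\qquad\alpha=1-\beta.$$
We will prove that
$$B\ge\frac d2\ln\frac1\alpha+\frac{k\beta^2}8-1.\tag{5}$$

Choose an orthonormal basis of $V_T$ adapted to the spaces $V_i$. Let the coordinates of $X$ in this basis be independent uniform signs $\xi_1,\dots,\xi_k$. Let its component $X'$ in $V_T^\perp$ be independent of them and uniform on the sphere of radius $\sqrt{d-k}$. Write $Y_1,\dots,Y_k$ for the corresponding coordinates of $Y$, and put
$$p=\frac1k\sum_l\Pr(Y_l\ne0).$$

Maximality of $T$ and (3) give $\ln|A_Ty|\ge\theta|S|$. Each $V_i$ has dimension at most 2, so Lemma 10 gives $B\ge\theta pk/2$. If $p>\frac1{12}$, then $B\ge2\beta d$, and (5) follows from $\frac12\ln\frac1\alpha\le\beta$.

Suppose $p\le\frac1{12}$. Put
$$z_l=\mathbb E[\xi_l\mid Y_l],\qquad\gamma=\frac1k\sum_l\mathbb E\big[z_l^2\,\mathbf 1_{Y_l\ne0}\big].$$
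The power series of binary entropy gives $I(\xi_l;Y_l)\ge\mathbb E(z_l^2/2+z_l^4/12)$. Cauchy–Schwarz gives $\gamma^2\le\frac pk\sum_l\mathbb Ez_l^4$. Also, $2z_lY_l-Y_l^2\le z_l^2\mathbf 1_{Y_l\ne0}$. Hence
$$\frac1k\sum_lI(\xi_l;Y_l)\ge\frac\gamma2+\gamma^2,\qquad\frac1k\sum_l\mathbb E(\xi_l-Y_l)^2\ge1-\gamma.$$
Minimizing over $\gamma$, we find
$$\frac\gamma2+\gamma^2+\frac{1-\gamma}{2\alpha}\ge\frac1{2\alpha}-\frac{\beta^2}{16\alpha^2}\ge\kappa(\alpha)+\frac{\beta^2}8.$$
The last step uses $\alpha^2\ge\frac12$ and
$$\frac1{2\alpha}-\kappa(\alpha)=\frac12\sum_{j\ge2}\Big(1-\frac1j\Big)\beta^j\ge\frac{\beta^2}4.$$

By independence, $I(X;Y)\ge I(X';Y')+\sum_lI(\xi_l;Y_l)$. Combining the bounds above with (2) for $X'$, we obtain
$$B+\frac d2\ge I(X;Y)+\frac{\mathbb E\|X-Y\|^2}{2\alpha}\ge d\kappa(\alpha)+\frac{k\beta^2}8-1,$$
which is (5). Finally, $\theta^2k^3\ge(\Lambda/8)^3$, so
$$\frac{k\beta^2}8=\frac{\theta^2k^3}{18432\,d^2}\ge10^{-7}\,\frac{\Lambda^3}{d^2}.$$

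In both cases $\alpha$ depends only on the group. Dividing by $\ln2$ and using $\Lambda=a\ln2$ gives the second statement of Theorem 5. ∎
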